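# A Bi-Lipschitz Geometric Message-Passing Architecture for Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks for three-dimensional point clouds are commonly compared by asking which non-congruent inputs they can tell apart. Dym, Amir, Dang and Morris recently proved that message passing with only scalar and vector node features can tell all of them apart. Their theorem does not say how large the resulting differences are.

We strengthen it from separation to preservation of distances. We give a message-passing network with $2n(d+3)+1$ vector channels that is bi-Lipschitz, with respect to the Procrustes matching distance, on all clouds of $n$ points with $d$-dimensional attributes. No genericity, separation or boundedness of the input is assumed. We also establish two limits. If a node cannot see the vector features of other nodes, as in the earlier architecture, the best possible Hölder exponent for recovering the cloud is exactly $1/2$. In every dimension above three, scalar and vector features cannot even separate all clouds up to proper rotations.

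## 1 Introduction

Molecules, particle systems and scanned shapes are described by finite lists of points in $\mathbb R^3$. Neither the order of the list nor the orientation of the axes is meaningful, so networks for such data are built to ignore both. An invariant architecture is *complete* if it loses no other information.

Message passing on pairwise distances is incomplete [14]. The simplest equivariant extension lets each node also hold vectors in $\mathbb R^3$. Dym, Amir, Dang and Morris [9] call such networks *Euclidean equivariant*, and their main theorem [9, Theorem 4.1] gives a complete one. It computes a scalar feature at each node, then two vectors, and finally the coordinates of the cloud in the frame defined by these vectors. The frame degenerates on certain symmetric clouds, which they treat using Leech's classification of balanced sets [12].

Completeness allows two clouds at distance $\varepsilon$ to have features far closer than $\varepsilon$. A readout must then be very steep to distinguish them. This can happen *near* symmetric clouds, where the frame exists but is short. It is ruled out if the network is *bi-Lipschitz*, meaning that feature distances and distances between clouds agree up to constant factors.

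**Main contribution.** We construct a Euclidean equivariant network that is bi-Lipschitz on the whole space of attributed clouds (Theorem 4.1). This includes clouds that are symmetric, planar or collinear, and clouds with repeated points or points at the origin. Every operation in the network is Lipschitz. Like the globally separating network of [9, Theorem 5.2], it exchanges messages three times and has $2n(d+3)+1$ outputs.

The decisive change is in the last exchange, where a node compares its own vectors with those of the sender. We prove that this change is needed. Without it the optimal Hölder exponent is $1/2$, and no choice of locally Lipschitz components or number of heads makes the architecture of [9] bi-Lipschitz (Theorem 5.1). We also show that dimension three is the largest in which either theorem can hold (Theorem 5.2).

**Significance.** Stable reconstruction does not require features attached to pairs of nodes or higher-order representations of the rotation group. In particular, every Lipschitz invariant function is exactly a Lipschitz function of the output of one fixed vector network (Corollary 4.2).

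### 1.1 Related work

**Complete architectures.** Completeness in $\mathbb R^3$ can be obtained with features on pairs of nodes [7, 11]. The closest work to ours is [9]. We take from it the three-stage design, the distinction between clouds that admit a frame and color-balanced clouds, and Lemma 2.1 below. Our main task is to control the transition between these two kinds of clouds.

**Stable invariants.** Bi-Lipschitz embeddings of orbit spaces into Hilbert space are known to exist abstractly; see [4, Section 1.2]. Our question is whether a restricted architecture can compute one. Sverdlov, Rosen and Dym [16] show that distance-based message passing cannot. They give a bi-Lipschitz model in the plane, and an extension to higher dimensions under additional assumptions. Complete invariants with upper Lipschitz bounds appear in [17], and a canonical form that is locally Lipschitz almost everywhere appears in [15].

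**Building blocks.** Sum pooling is not bi-Lipschitz on multisets [1], so we pool by sorting [2, 10]. For tuples of vectors modulo rotations we use a variant of the embeddings of [4, 8]. We reduce dimensions by the standard generic projection argument; see [2, 3].

**Balanced sets.** Balanced sets in higher dimensions are studied in [6]. Our four-dimensional example uses the familiar fact that symmetries of the input constrain equivariant features [5].

## 2 Background

**Basic notation.** Fix $n,d\ge1$, and put $[n]=\{1,\dots,n\}$ and $\delta=n(d+3)$. Matrices carry the Frobenius norm, and $\mathrm{sv}_k(Z)$ is the $k$-th largest singular value of $Z$. The standard basis vectors are $e_1,e_2,\dots$, and $t_+=\max(t,0)$. We write $A\lesssim B$ if $A$ is at most a constant times $B$, where the constant may depend on $n$, $d$ and the network but not on the input. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Multisets of $n$ vectors are compared by

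$$W(\{\!\{b_j\}\!\},\{\!\{b'_j\}\!\})=\min_{\pi\in S_n}\max_j\|b_j-b'_{\pi(j)}\|.$$

**Attributed point clouds.** A cloud is a tuple $\mathcal X=((x_i,q_i))_{i\in[n]}$ in $\mathcal V=(\mathbb R^3\times\mathbb R^d)^n$. As in [9], we call $q_i$ the *charge*. We write $r_i=\|x_i\|$ and $u_i=x_i/r_i$, with $u_i=0$ if $r_i=0$. Primes denote quantities belonging to a second cloud $\mathcal X'$.

**Congruence and stability.** The *Procrustes matching distance* is

$$D(\mathcal X,\mathcal X')=\min_{R\in \mathrm{SO}(3),\,\pi\in S_n}\ \max_i\big(\|x_i-Rx'_{\pi(i)}\|+\|q_i-q'_{\pi(i)}\|\big).$$

It vanishes exactly on congruent pairs. A map $E$ is *bi-Lipschitz* if $\|E(\mathcal X)-E(\mathcal X')\|\asymp D(\mathcal X,\mathcal X')$. Such a map is invariant and separates all non-congruent pairs at once.

**Color-balanced sets.** A finite set $S\subset S^2$ with a coloring $C$ is *color-balanced* if, for every $u\in S$, every $t\in[-1,1]$ and every color $c$,

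$$\sum_{v\in S:\ u\cdot v=t,\ C(v)=c}v\ \in\ \mathbb Ru .$$

**Lemma 2.1** ([9, Lemma A.2]). *Let $(S,C)$ and $(S',C')$ be color-balanced, possibly empty. Assume that*

$$\{\!\{u\cdot v:u,v\in S\}\!\}=\{\!\{u\cdot v:u,v\in S'\}\!\},\qquad \{\!\{C(u):u\in S\}\!\}=\{\!\{C'(u):u\in S'\}\!\}.$$

*Then an element of $\mathrm{SO}(3)$ carries $S'$ onto $S$ and preserves colors.*

The proof in [9] uses Leech's theorem and a computation in exact arithmetic. Our arguments need no further computation.

## 3 A Bi-Lipschitz Geometric Message-Passing Architecture

The network uses two fixed maps.

First, for each $p$ fix a set $\mathcal A_p$ of $(p-1)n^2+1$ unit vectors in $\mathbb R^p$, any $p$ of which are linearly independent. Normalized points of the moment curve will do. For a multiset of vectors $b_1,\dots,b_n\in\mathbb R^p$, the vector $\operatorname{Sort}\{\!\{b_j\}\!\}$ lists, for each $\alpha\in\mathcal A_p$, the numbers $\alpha\cdot b_j$ in increasing order.

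Second, for a matrix $Z$ with three rows, let $\Lambda^kZ$ be its vector of $k\times k$ minors, and set

$$\Gamma(Z)=\big((Z^\top Z)^{1/2},\ \chi(Z)\big),\qquad \chi(Z)=\Lambda^3Z/\|\Lambda^2Z\|,$$

with $\chi(Z)=0$ if $Z$ has rank at most one. This is a normalized record of the inner products and triple products of the columns of $Z$.

Let $a_{ij}=\min(r_i,r_j)\,u_i\cdot u_j$. The first exchange computes scalar features

$$h_i=B_1\big(q_i,\ r_i,\ \operatorname{Sort}\{\!\{(q_j,r_j,a_{ij}):j\in[n]\}\!\}\big).\tag{1}$$

In the second exchange, node $i$ receives $x_j$ and $m_{ij}=(h_j,a_{ij})$. For each sorting direction $\alpha$, let $t_{i,\alpha,1}\le\dots\le t_{i,\alpha,n}$ be the sorted scores $\alpha\cdot m_{ij}$. The node computes

$$g_i=B_2\big(h_i,\ \operatorname{Sort}\{\!\{m_{ij}:j\in[n]\}\!\}\big),\tag{2}$$

$$y_{i,\alpha,k}=\sum_{j}\min\big\{r_j,\ (\alpha\cdot m_{ij}-t_{i,\alpha,k})_+\big\}\,u_j,\tag{3}$$

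$$\hat Y_i=\Big[\,x_i,\ \sum_jx_j,\ (y_{i,\alpha,k})_{\alpha,k}\Big],\qquad Y_i=\hat Y_iB_3.\tag{4}$$

The third exchange and the final pooling are

$$z_i=B_4\operatorname{Sort}\{\!\{(g_j,\ \Gamma([Y_i,Y_j])):j\in[n]\}\!\},\tag{5}$$

$$E(\mathcal X)=B_5\operatorname{Sort}\{\!\{z_i:i\in[n]\}\!\}.\tag{6}$$

The parameters are the matrices $B_1,\dots,B_5$. Their sizes are such that $h_i,g_i,z_i,E\in\mathbb R^{2\delta+1}$ and $Y_i$ has $2\delta+1$ columns. All intermediate arrays have size polynomial in $n$ and $d$.

Each summand in (3) is $x_j$, clipped to a length set by its score. As in attention, the weights depend on a statistic of all incoming scores. If weights must depend only on previously stored features, the thresholds can be computed in one additional scalar round.

## 4 Stability theorem

**Theorem 4.1** (Bi-Lipschitz completeness). *For all $n,d\ge1$ and Lebesgue almost every $(B_1,\dots,B_5)$, there is a finite $L\ge1$ such that*

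$$L^{-1}D(\mathcal X,\mathcal X')\le\|E(\mathcal X)-E(\mathcal X')\|\le L\,D(\mathcal X,\mathcal X')\qquad\text{for all }\mathcal X,\mathcal X'\in\mathcal V.$$

*Proof idea.* Appendix A contains the proof. Let $\eta$ be the feature distance, and let $\beta=\max_i\mathrm{sv}_2(\hat Y_i)$ measure the strength of the best frame.

*1. Forces determine directions.* Regard the directions $u_j$ as particles on the sphere. Up to scale, the tangential force on a particle is a bounded combination of its vector features. Near an equilibrium, two suitable force laws determine the configuration with linear error.

*2. Frames no stronger than the error.* If $\beta=O(\eta)$, both clouds are within $O(\eta)$ of color-balanced configurations with equal histograms. Lemma 2.1 aligns these configurations.

*3. Frames stronger than the error.* If $\beta\gg\eta$, the best frame aligns the clouds up to an angle $O(\eta/\beta)$. This is too coarse for the positions. The forces, however, have size $O(\beta)$, so the same alignment matches them up to $O(\eta)$. Step 1 then matches the positions up to $O(\eta)$. ∎

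**Corollary 4.2** (Exact Lipschitz representation). *For $E$ and $L$ as above, every $f:\mathcal V\to\mathbb R$ that is $1$-Lipschitz with respect to $D$ equals $\rho\circ E$ for an $L$-Lipschitz function $\rho:\mathbb R^{2\delta+1}\to\mathbb R$.*

*Proof.* Take McShane's extension [13], $\rho(z)=\inf_{\mathcal X}\big(f(\mathcal X)+L\|z-E(\mathcal X)\|\big)$. ∎

## 5 Limits of vector message passing

The results of this section are proved in Appendix C.

### 5.1 Without the sender's vectors

Let $E^\circ$ be the network obtained by replacing $\Gamma([Y_i,Y_j])$ in (5) with $\Gamma([Y_i,x_j])$.

More generally, call a network *receiver-only* if it has the following form on clouds with zero charges and nonzero positions.

- It has scalar features $g_i$ and vector features $Y_i=(\sum_jw_{ijk}x_j)_k$, where $g_i$ and $w_{ijk}$ are locally Lipschitz, permutation-equivariant functions of the Gram matrix.
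- Its output is a locally Lipschitz function of the nested multiset $\{\!\{\,\{\!\{\Psi(g_i,g_j,Y_i,x_j):j\in[n]\}\!\}:i\in[n]\}\!\}$, where $\Psi$ is locally Lipschitz and rotation invariant.

This class contains $E^\circ$. It also contains the architecture of [9, Section 3], with any locally Lipschitz components and any finite number of heads.

**Theorem 5.1** (The exponent one half).

*(a) For almost every choice of parameters, all clouds satisfy*

$$D(\mathcal X,\mathcal X')\lesssim\eta+\sqrt{r_{\max}\,\eta},\qquad \eta=\|E^\circ(\mathcal X)-E^\circ(\mathcal X')\|,\quad r_{\max}=\max_ir_i .$$

*(b) There are clouds $\mathcal X_\varepsilon,\mathcal X'_\varepsilon$, tending to a regular $15$-gon as $\varepsilon\to0$, with $D(\mathcal X_\varepsilon,\mathcal X'_\varepsilon)\gtrsim\varepsilon$, on which the outputs of every receiver-only network differ by $O(\varepsilon^2)$.*

### 5.2 Higher dimensions

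In a *vector network* on $\mathbb R^N$, each node holds scalars and vectors, initially $q_i$ and $x_i$. A message from $j$ to $i$ is an arbitrary $\mathrm{SO}(N)$-equivariant function of the features of these two nodes, with scalar and vector values. Scalar messages are aggregated by any multiset function, and vector messages are summed. Node updates are arbitrary equivariant maps, and the output is a function of the multiset of final scalar features. Depth and width are unrestricted. For $N=3$, both $E$ and the architecture of [9] can be written in this form.

**Theorem 5.2** (Dimension three is the limit). *For every $N\ge4$ there is a cloud of $N+28$ points in $\mathbb R^N$, with scalar charges, that is not $\mathrm{SO}(N)$-congruent to its mirror image, although every vector network gives the two the same output.*

## 6 Conclusion and future directions

In three dimensions, scalar and vector node features suffice to preserve the distance between clouds up to constant factors. The proof gives no explicit value of $L$, and we have not optimized the running time or tested the network experimentally. Bounding $L$ in terms of $n$ is the natural next question. Theorem 5.2 also leaves open whether vector networks are complete in $\mathbb R^4$ when mirror images are identified.

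## References

1. T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS 2023.
2. R. Balan, N. Haghani, M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546.
3. L. Birbrair, A. Fernandes, Z. Jelonek. On the extension of bi-Lipschitz mappings. arXiv:2001.00753.
4. B. Blum-Smith, H. Derksen, D. Mixon, Y. Qaddura, B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
5. J. Cen et al. Are high-degree representations really unnecessary in equivariant graph neural networks? NeurIPS 2024.
6. H. Cohn, N. Elkies, A. Kumar, A. Schürmann. Point configurations that are asymmetric yet balanced. arXiv:0812.2579.
7. V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. arXiv:2303.12853.
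8. H. Derksen. Bi-Lipschitz quotient embedding for Euclidean group actions on data. arXiv:2409.06829.
9. N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.
10. N. Dym et al. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.
11. S. Hordan, T. Amir, S. Gortler, N. Dym. Complete neural networks for complete Euclidean graphs. arXiv:2301.13821.
12. J. Leech. Equilibrium of sets of particles on a sphere. Math. Gazette 41 (1957), 81–90.
13. E. J. McShane. Extension of range of functions. Bull. Amer. Math. Soc. 40 (1934), 837–842.
14. S. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136.
15. D. Sanchez et al. LexiCan: lexicographic canonicalization of point clouds for machine learning applications. arXiv:2610.15171.
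16. Y. Sverdlov, E. Rosen, N. Dym. Toward bilipshiz geometric models. arXiv:2511.11735.
17. D. Widdowson, V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. CVPR 2023.

## A Proof of the stability theorem

We use three lemmas, whose proofs are in Appendix B. The first collects variants of known facts.

**Lemma A.1** (Building blocks).

*(a) There is $\kappa>0$ such that, for any $n^2$ vectors $b\in\mathbb R^p$, some $\alpha\in\mathcal A_p$ satisfies $|\alpha\cdot b|\ge\kappa\|b\|$ for all of them. The map $\operatorname{Sort}$ is bi-Lipschitz with respect to $W$.*

*(b) $\|\Gamma(Z)-\Gamma(Z')\|\asymp\min_{R\in\mathrm{SO}(3)}\|Z-RZ'\|$.*

*(c) If $F:\mathcal V\to\mathbb R^{p\times M}$ is semialgebraic, then almost every $B\in\mathbb R^{M\times(2\delta+1)}$ satisfies $\|(F(\mathcal X)-F(\mathcal X'))B\|\asymp\|F(\mathcal X)-F(\mathcal X')\|$.*

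All operations in (1)–(6) are semialgebraic. Apply (c) successively to the five quantities that are multiplied by $B_1,\dots,B_5$, taken at node $1$ in the case of node features. By Fubini's theorem, for almost every choice of parameters all five multiplications preserve distances up to constants. By equivariance, this also covers comparisons between different nodes, and between $\hat Y_i$ and $R\hat Y'_j$ for any rotation $R$. Fix such parameters. In particular, $\|q_j-q'_k\|+|r_j-r'_k|\lesssim\|h_j-h'_k\|$.

**Lemma A.2** (Lipschitz weights are available). *Fix a node $i$. Let $\gamma\in\mathbb R^n$ satisfy $|\gamma_j|\le Ar_j$ and $|\gamma_j-\gamma_k|\le A\|m_{ij}-m_{ik}\|$ for all $j,k$. Then there are a direction $\alpha$ and coefficients $|\theta_k|\lesssim A$ such that*

$$\gamma_j=\theta_0r_j+\sum_{k=1}^{n-1}\theta_k\min\{r_j,(\alpha\cdot m_{ij}-t_{i,\alpha,k})_+\}\qquad\text{for all }j.\tag{7}$$

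*In particular, $\sum_j\gamma_ju_j=\hat Y_i\theta$ for a vector $\theta$ with $\|\theta\|\lesssim A$.*

For a polynomial $f$ and a finite family $U=(u_j)_{j\in I}$ of unit vectors, with repetitions allowed, define the tangential forces

$$\Phi^f_j(U)=\sum_{k\in I}f(u_j\cdot u_k)\big(u_k-(u_j\cdot u_k)u_j\big),\qquad j\in I.$$

**Lemma A.3** (Forces determine directions). *Let $f_0(t)=t$, and let $V=(v_j)_{j\in I}$ be unit vectors with $\Phi^{f_0}(V)=0$. Suppose that $v_{i_1}=e_1$. Unless all $v_j$ equal $\pm e_1$, suppose also that an index $i_2$ is given with $v_{i_2}\ne\pm e_1$ and $v_{i_2}\cdot e_3=0$. Call $U$ pinned if $u_{i_1}=e_1$ and, when $i_2$ is given, $u_{i_2}\cdot e_3=0$.*

*Then there is a polynomial $f_1$ such that $\Phi=(\Phi^{f_0},\Phi^{f_1})$ vanishes at $V$ and, for some constant $K$,*

$$\|U-U'\|\le K\|\Phi(U)-\Phi(U')\|\qquad\text{for all pinned }U,U'\text{ near }V.$$

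*Proof of Theorem 4.1.* Equivariance of the node features and invariance of $E$ follow from the formulas. The function $a_{ij}=x_i\cdot x_j/\max(r_i,r_j)$ is homogeneous of degree one and Lipschitz on the unit sphere of $\mathbb R^6$, so it is Lipschitz. Clipping $x$ to length $\tau\ge0$ is projection onto a ball, which is Lipschitz in $(x,\tau)$. Together with Lemma A.1(a,b), this gives the upper bound.

Suppose that the lower bound fails. Then there is a sequence of pairs $\mathcal X,\mathcal X'$ and numbers $\eta>0$ with

$$\|E(\mathcal X)-E(\mathcal X')\|\le\eta=o(D(\mathcal X,\mathcal X')).$$

We will obtain the contradiction $D=O(\eta)$ along a subsequence.

We suppress the sequence index. Constants in $O(\cdot)$ may depend on the sequence, and $A\gg B$ means $A/B\to\infty$. We pass to subsequences finitely many times without comment. Thus chosen indices and permutations are constant, unit vectors converge, and the ratios we consider converge in $[0,\infty]$. In particular, when we compare $A$ with $B>0$, either $A=O(B)$ or $A\gg B$.

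**Preliminary estimates.** Let $\beta=\max_i\mathrm{sv}_2(\hat Y_i)$, attained at the node $i$. By (6) and Lemma A.1, some $i'$ has $z_i-z'_{i'}=O(\eta)$. By (5) and the same lemma, after reindexing $\mathcal X'$ there are rotations $R_j$ such that, for every $j$,

$$g_j-g'_j=O(\eta),\qquad \hat Y_i-R_j\hat Y'_{i'}=O(\eta),\qquad \hat Y_j-R_j\hat Y'_j=O(\eta).\tag{8}$$

The second estimate gives $\beta\le\beta'+O(\eta)$. By symmetry, $\beta'=\beta+O(\eta)$. The first estimate gives

$$(q_j,r_j,h_j)-(q'_j,r'_j,h'_j)=O(\eta),\qquad m_{jk}-m'_{j\pi_j(k)}=O(\eta)\tag{9}$$

for suitable permutations $\pi_j$ of $[n]$.

For two edges $(j,k)$ and $(\tilde\jmath,\tilde k)$, from the same cloud or from different clouds, the definition of $a_{jk}$ gives

$$\min(r_j,r_k)\,|u_j\cdot u_k-u_{\tilde\jmath}\cdot u_{\tilde k}|\le|a_{jk}-a_{\tilde\jmath\tilde k}|+|r_j-r_{\tilde\jmath}|+|r_k-r_{\tilde k}|.\tag{10}$$

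Finally, if $r_j>0$, then

$$w=\hat Y_j\theta,\quad \theta=O(1),\quad w=O(r_j)\qquad\Longrightarrow\qquad w-(w\cdot u_j)u_j=O(\beta).\tag{11}$$

Indeed, $[x_j,w]$ is $\hat Y_j$ times a bounded matrix, so its second singular value is $O(\beta)$. Its first singular value is $O(r_j)$. Their product is $\|x_j\times w\|=r_j\|w-(w\cdot u_j)u_j\|$.

***1. Forces determine directions.*** Let $\sigma>0$ satisfy $\beta+\eta=O(\sigma)$, and set

$$J=\{j:r_j\gg\sigma\},\qquad v_j=\lim u_j\quad(j\in J).$$

The radii in $J$ may have different orders of magnitude. For $l\in J$, define the *level* of $l$ by

$$I=\{k:\lim r_k/r_l>0\}\subseteq J .$$

Thus $r_l=O(r_k)$ for $k\in I$, and $r_k=o(r_l)$ for $k\notin I$. By (9), the cloud $\mathcal X'$ has the same set $J$ and the same levels. Write $U=(u_k)_{k\in I}$ and $U'=(u'_k)_{k\in I}$.

We claim that for every fixed polynomial $f$ and every $j\in I$ there is $\theta=O(1)$ with

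$$r_l\Phi_j^f(U)=\hat Y_j\theta=O(\beta),\qquad r_l\Phi_j^f(U')=\hat Y'_j\theta+O(\eta).\tag{12}$$

Put $\gamma_k=r_lf(u_j\cdot u_k)$ for $k\in I$, and $\gamma_k=0$ otherwise. These weights satisfy the hypotheses of Lemma A.2 at node $j$ with $A=O(1)$:

- The bound $\gamma_k=O(r_k)$ follows from the definition of $I$.
- For $k,\tilde k\in I$, inequality (10) gives $\gamma_k-\gamma_{\tilde k}=O(\|m_{jk}-m_{j\tilde k}\|)$.
- For $k\in I$ and $\tilde k\notin I$, we have $\gamma_k=O(r_l)=O(r_k-r_{\tilde k})=O(\|m_{jk}-m_{j\tilde k}\|)$.

Hence $w=\sum_k\gamma_ku_k$ equals $\hat Y_j\tilde\theta$ for some $\tilde\theta=O(1)$.

Define $\gamma'$ and $w'$ in the same way from $\mathcal X'$, keeping the factor $r_l$. By (9), $r_{\pi_j(k)}=r_k+O(\eta)$, so $\pi_j$ preserves $I$. By (10),

$$u'_j\cdot u'_{\pi_j(k)}=u_j\cdot u_k+O(\eta/r_l)\qquad(k\in I).$$

Consequently $\gamma'_{\pi_j(k)}=\gamma_k+O(\eta)$ for all $k$, and $w'\cdot u'_j=w\cdot u_j+O(\eta)$. The radii, scores and thresholds in (7) also change by $O(\eta)$ under this matching. So (7), with the same coefficients, holds for $\gamma'$ up to $O(\eta)$. This gives $w'=\hat Y'_j\tilde\theta+O(\eta)$.

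Put $\lambda=(w\cdot u_j)/r_j=O(1)$. Then

$$r_l\Phi^f_j(U)=w-\lambda x_j,\qquad r_l\Phi^f_j(U')=w'-\lambda x'_j+O(\eta).$$

The first columns of $\hat Y_j$ and $\hat Y'_j$ are $x_j$ and $x'_j$. Thus $\theta=\tilde\theta-\lambda e_1$ satisfies (12), with the bound $O(\beta)$ supplied by (11).

We next fix the rotation of $\mathcal X$, assuming $J\neq\emptyset$. Let $i_1\in J$ have the largest radius. If some limiting direction differs from $\pm v_{i_1}$, let $i_2\in J$ have the largest radius among the indices with such a direction. Rotate $\mathcal X$ so that $u_{i_1}=e_1$ and, if $i_2$ exists, $u_{i_2}\cdot e_3=0$. We call this *standard position*, and take the limits $v_j$ in this position.

Every level contains $i_1$. It contains $i_2$ unless all its limiting directions are $\pm e_1$. So $U$ is pinned on every level simultaneously.

On the level of $l$, (12) gives $\Phi^f(U)=O(\sigma/r_l)\to0$ for every $f$. Lemma A.3 therefore applies to $V=(v_k)_{k\in I}$ and yields $U-V=O(\sigma/r_l)$. In particular,

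$$x_l=r_lv_l+O(\sigma)\qquad(l\in J).\tag{13}$$

Since $\beta'=O(\sigma)$, the same holds for $\mathcal X'$ in its own standard position.

***2. Frames no stronger than the error.*** We prove that

$$\beta+\eta=O(\sigma)\quad\Longrightarrow\quad D(\mathcal X,\mathcal X')=O(\sigma).\tag{14}$$

Taking $\sigma=\eta$ then settles the case $\beta=O(\eta)$.

Put each cloud in standard position. Say that two points, from either cloud, have the same *type* if their radii and charges differ by $O(\sigma)$. This is an equivalence relation. Let $S=\{v_j:j\in J\}$, and color $v\in S$ by the multiset $C(v)$ of types of the points $j\in J$ with $v_j=v$. A direction of color $c$ thus carries exactly $|c|$ points. Define $(S',C')$ likewise.

We first show that $h_j$ determines the color, in the following sense.

$(*)$ *If $j\in J$, and $k$ is a node of either cloud with $h_j-h_k=O(\sigma)$, then $k\in J$, and $v_j$ and $v_k$ have the same color.*

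We have $r_j-r_k=O(\sigma)$, so $k\in J$. By (1), there is a bijection $l\mapsto\tilde l$ matching $(q_l,r_l,a_{jl})$ with $(q_{\tilde l},r_{\tilde l},a_{k\tilde l})$ up to $O(\sigma)$. It preserves types and membership in $J$. For $l\in J$, (10) gives $v_j\cdot v_l=v_k\cdot v_{\tilde l}$. Hence $v_l=v_j$ exactly when $v_{\tilde l}=v_k$, which proves $(*)$.

To see that $(S,C)$ is color-balanced, fix $j\in J$, a number $t$ and a color $c$. Let

$$T=\{k\in J:v_j\cdot v_k=t,\ C(v_k)=c\}.$$

If $k\in T$ and $m_{jk}-m_{jl}=O(\sigma)$, then $l\in T$ by $(*)$ and (10). Therefore $\|m_{jk}-m_{jl}\|\gg\sigma$ whenever $k\in T$ and $l\notin T$. Let $\tau\gg\sigma$ be the minimum of these distances and of all radii in $J$.

The weights $\gamma=\tau\mathbf 1_T$ satisfy Lemma A.2 at node $j$ with $A=1$. By (11), the component of $\sum_{k\in T}u_k$ orthogonal to $u_j$ is $O(\sigma/\tau)\to0$. In the limit,

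$$|c|\sum_{v\in S:\ v_j\cdot v=t,\ C(v)=c}v=\sum_{k\in T}v_k\in\mathbb Rv_j.$$

Thus $(S,C)$ is color-balanced, and so is $(S',C')$ by the same argument.

We compare histograms by counting as in [9]. By (9) and $(*)$, $C(v_j)=C'(v'_j)$ for $j\in J$. Giving $j$ the weight $1/|C(v_j)|$ counts each direction once, so the color histograms agree. For $j,k\in J$, (9), (10) and $(*)$ give $\pi_j(k)\in J$ and

$$v_j\cdot v_k=v'_j\cdot v'_{\pi_j(k)},\qquad C(v_k)=C'(v'_{\pi_j(k)}).$$

Giving $(j,k)$ the weight $1/(|C(v_j)||C(v_k)|)$ counts each ordered pair of directions once. So the histograms of inner products agree as well.

Lemma 2.1 now provides a rotation $Q$ and a permutation $\pi$ of $J$ such that $v_j=Qv'_{\pi(j)}$ and the matched points have the same type. By (13), their positions agree up to $O(\sigma)$ after applying $Q$, and so do their charges. Extend $\pi$ by the identity outside $J$. There all radii are $O(\sigma)$, and the charges agree up to $O(\eta)$ by (9). This proves (14).

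***3. Frames stronger than the error.*** It remains to treat $\beta\gg\eta$. Take $\sigma=\beta$, and put $\mathcal X$ in standard position.

By (8), $(R_j-R_k)\hat Y'_{i'}=O(\eta)$, and eventually $\mathrm{sv}_2(\hat Y'_{i'})\ge\beta/2$. So $R_j$ and $R_k$ agree up to $O(\eta/\beta)$ on the first two left singular vectors of $\hat Y'_{i'}$, and hence also on their cross product. Thus $R_j-R_k=O(\eta/\beta)$. After rotating $\mathcal X'$ by $R_1$, every $R_j$ is within $O(\eta/\beta)$ of the identity. The first column of the last estimate in (8) now gives

$$x_j-x'_j=O(\eta+r_j\eta/\beta).\tag{15}$$

For $j\notin J$ this is $O(\eta)$. For $j\in J$ it gives $u_j-u'_j=O(\eta/\beta)\to0$, so the two clouds have the same limiting directions.

If $J\ne\emptyset$, rotate $\mathcal X'$ once more. First move $u'_{i_1}$ to $e_1$. Then, if $i_2$ exists, rotate about $e_1$ to make $u'_{i_2}\cdot e_3=0$. Since $v_{i_2}\ne\pm e_1$, both angles can be taken to be $O(\eta/\beta)$. The $R_j$ therefore remain within $O(\eta/\beta)$ of the identity, (15) remains valid, and $U'$ is pinned on every level.

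We now use the sender's vectors. For bounded $\theta$, the last estimate in (8) gives

$$\hat Y_j\theta-\hat Y'_j\theta=O\Big(\eta+\frac\eta\beta\,\|\hat Y_j\theta\|\Big).$$

Fix $l\in J$ and apply this to the vectors $\theta$ in (12), for which $\hat Y_j\theta=O(\beta)$. On the level of $l$ we obtain

$$\Phi^f(U)-\Phi^f(U')=O(\eta/r_l)$$

for every fixed polynomial $f$. Both $U$ and $U'$ are pinned and converge to $V$. Lemma A.3 yields $u_l-u'_l=O(\eta/r_l)$.

Together with (9), this gives $x_l-x'_l=O(\eta)$. All positions and charges are now matched up to $O(\eta)$, so $D=O(\eta)$, the required contradiction. ∎

## B Proofs of the auxiliary lemmas

*Proof of Lemma A.1.* (a) This is the projective uniformity argument used in [10]. Let $\kappa>0$ be the minimum of $\max_{\alpha\in\mathcal B}|\alpha\cdot b|$ over unit vectors $b$ and $p$-element subsets $\mathcal B\subseteq\mathcal A_p$. Each vector violates the claimed inequality for at most $p-1$ directions. Hence some direction serves all $n^2$ vectors.

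Apply this to the differences $b_j-b'_k$ between two multisets. Matching the elements in sorted order along that direction gives $W\le\kappa^{-1}\|\operatorname{Sort}\{\!\{b_j\}\!\}-\operatorname{Sort}\{\!\{b'_j\}\!\}\|$. The reverse bound holds because order statistics are Lipschitz.

(b) Compare [4, Theorem 20]. We use [8, Theorem 3], which states that

$$\min_{Q\in \mathrm O(3)}\|Z-QZ'\|\le\|(Z^\top Z)^{1/2}-(Z'^\top Z')^{1/2}\|\le\sqrt2\min_{Q\in \mathrm O(3)}\|Z-QZ'\|.$$

Write $s_k=\mathrm{sv}_k(Z)$. Then $\|\Lambda^3Z\|=s_1s_2s_3$ and $\|\Lambda^2Z\|\asymp s_1s_2$. So $\|\chi(Z)\|\asymp s_3$, and $\chi$ is continuous. The derivatives of $\Lambda^3$ and $\Lambda^2$ have norms $\lesssim s_1s_2$ and $\lesssim s_1$, respectively. Where the rank is at least two, the derivative of $\chi$ therefore has norm $\lesssim1+s_3/s_2\le2$. A segment either lies in the algebraic set of matrices of rank at most one or meets it finitely often. Hence $\chi$ is Lipschitz. Since $\chi(QZ)=\det(Q)\chi(Z)$, the upper bound follows.

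Conversely, let $\eta=\|\Gamma(Z)-\Gamma(Z')\|$, and choose $Q\in\mathrm O(3)$ with $\|Z-QZ'\|\le\eta$. If $\det Q=1$, we are done. Otherwise,

$$2\|\chi(Z')\|\le\|\chi(Z')-\chi(Z)\|+\|\chi(Z)-\chi(QZ')\|\lesssim\eta .$$

Thus $\mathrm{sv}_3(Z')\lesssim\eta$. The reflection $P$ along the third left singular vector of $Z'$ satisfies $\|PZ'-Z'\|\lesssim\eta$, so the rotation $QP$ gives the lower bound.

(c) The normalized nonzero differences $F(\mathcal X)-F(\mathcal X')$ form a semialgebraic set of dimension at most $2\delta$. Its closure $\Sigma$ is compact and has the same dimension. For each $Z\in\Sigma$, the equation $ZB=0$ imposes at least $2\delta+1$ independent linear conditions on $B$. The matrices that annihilate some $Z\in\Sigma$ therefore form a semialgebraic set of positive codimension. For every other $B$, compactness gives $\min_{Z\in\Sigma}\|ZB\|>0$. ∎

*Proof of Lemma A.2.* Choose $\alpha$ by Lemma A.1(a) for the differences $m_{ij}-m_{ik}$. Order the senders so that $t_j=\alpha\cdot m_{ij}$ is nondecreasing. Then

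$$|r_j-r_k|\lesssim\|m_{ij}-m_{ik}\|\lesssim|t_j-t_k|.$$

Call $\xi\in\mathbb R^n$ *$K$-tame* if $|\xi_j|\le Kr_j$ and $|\xi_j-\xi_k|\le K|t_j-t_k|$ for all $j,k$. The vector $\gamma$ is $K$-tame for some $K\lesssim A$. The vectors

$$\omega^0_j=r_j,\qquad \omega^k_j=\min\{r_j,(t_j-t_k)_+\}\quad(1\le k<n)$$

are $K_0$-tame for some $K_0\lesssim1$, and $\omega^k_j=0$ for $j\le k$.

Suppose that $\xi$ is $K$-tame and vanishes for $j\le k$. Then $|\xi_{k+1}|\le K\omega^k_{k+1}$. So there is $|\theta_k|\le K$ such that $\xi-\theta_k\omega^k$ vanishes for $j\le k+1$, and this difference is $K(1+K_0)$-tame. Starting from $\xi=\gamma$ and taking $k=0,\dots,n-1$ proves (7). ∎

*Proof of Lemma A.3.* Let $t_{jk}=v_j\cdot v_k$. By Hermite interpolation, choose $f_1$ with $f_1(t_{jk})=0$ and $f_1'(t_{jk})=1$ for all $j,k$. Then $\Phi(V)=0$.

The pinned families form a smooth manifold, and an immersion is locally bi-Lipschitz. It therefore suffices to show that a tangent vector $(\xi_j)$ to this manifold at $V$ is zero whenever $d\Phi$ annihilates it. Note that $\xi_j\perp v_j$, and put $\dot t_{jk}=\xi_j\cdot v_k+v_j\cdot\xi_k$.

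The derivative of $\Phi^{f_1}_j$ is $\sum_k\dot t_{jk}(v_k-t_{jk}v_j)$. As in the usual stiffness matrix computation of rigidity theory, take the inner product with $\xi_j$ and sum over $j$:

$$0=\sum_{j,k}\dot t_{jk}\,\xi_j\cdot v_k=\tfrac12\sum_{j,k}\dot t_{jk}^{\,2}.$$

So all $\dot t_{jk}$ vanish. This does not yet exclude motions out of the plane when $V$ is planar, and for these we use $f_0$.

Set $\lambda_j=\sum_kt_{jk}^2\ge1$ and $M=\sum_kv_kv_k^\top$. The hypothesis $\Phi^{f_0}(V)=0$ says that $Mv_j=\lambda_jv_j$. Since $\dot t_{jk}=0$, vanishing of the derivative of $\Phi^{f_0}_j$ says that $\lambda_j\xi_j=\sum_kt_{jk}\xi_k$. With $M^+$ the pseudoinverse, we obtain

$$\xi_j=\Big(\sum_k\xi_kv_k^\top\Big)M^+v_j .$$

Thus $\xi_j$ is a linear function of $v_j$.

Pinning gives $\xi_{i_1}=0$. If all $v_j$ equal $\pm e_1$, linearity finishes the proof. Otherwise $\xi_{i_2}$ is orthogonal to $v_{i_2}$, to $e_3$, and, because $\dot t_{i_1i_2}=0$, to $v_{i_1}$. Hence $\xi_{i_2}=0$. If $v_j$ lies in the span of $v_{i_1}$ and $v_{i_2}$, then $\xi_j=0$ by linearity. If it does not, then $\xi_j$ is orthogonal to the basis $v_{i_1},v_{i_2},v_j$, and again vanishes. ∎

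## C Proofs of the limits

*Proof of Theorem 5.1.* (a) For $E^\circ$, the estimates (8) hold with the last one weakened to $x_j-R_jx'_j=O(\eta)$. The proofs of (14) and (15) use nothing more.

If (a) fails, there is a sequence of pairs with feature distance at most $\eta>0$ and

$$\sigma:=\eta+\sqrt{r_{\max}\eta}=o(D).$$

If $\beta=O(\sigma)$, then (14) gives $D=O(\sigma)$. Otherwise $\beta\gg\sigma\ge\eta$, and (9) and (15) give $D=O(\eta+r_{\max}\eta/\beta)=O(\sigma)$. Both cases are contradictions.

(b) Index the points by $\mathbb Z/15\mathbb Z$, and let $v_j=(\cos\frac{2\pi j}{15},\sin\frac{2\pi j}{15},0)$. Take zero charges and

$$x_j=v_j+\varepsilon b_je_3,\qquad x'_j=v_j+\varepsilon b_{4j}e_3,\qquad b_j=\cos\Big(\frac{2\pi j}3+1\Big)+\cos\Big(\frac{2\pi j}5+1\Big).$$

Since $4\equiv1\pmod 3$ and $4\equiv-1\pmod 5$,

$$b_{i+k}+b_{i-k}=b_{i+4k}+b_{i-4k}.\tag{16}$$

Both Gram matrices are within $O(\varepsilon^2)$ of that of the regular polygon. By the dihedral symmetry of the polygon, all scalar features in both clouds agree up to $O(\varepsilon^2)$. Likewise, up to $O(\varepsilon^2)$, the weights of each vector channel are given by one even function of $j-i$.

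Fix $i$, and rotate $\mathcal X'$ about $e_3$ so that $v_{4i}$ moves to $v_i$. Since $16\equiv1\pmod{15}$, the point $x'_{4i+k}$ becomes $v_{i+k}+\varepsilon b_{i+4k}e_3$. By (16), $Y'_{4i}=Y_i+O(\varepsilon^2)$. Every column of these matrices is within $O(\varepsilon)$ of the axis $\mathbb Rv_i$.

For $k=0$ we have $x'_{4i}=x_i$. For $k\ne0$, the vector $v_i\times v_{i+k}$ is a nonzero multiple of $e_3$, because $15$ is odd. A rotation about $v_i$ through an angle $O(\varepsilon)$ therefore moves $x'_{4i+k}$ to $x_{i+k}+O(\varepsilon^2)$. It changes $Y'_{4i}$ by only $O(\varepsilon^2)$. So the value of $\Psi$ on the edge $(i,i+k)$ of $\mathcal X$ and its value on the edge $(4i,4i+k)$ of $\mathcal X'$ differ by $O(\varepsilon^2)$. The outputs then differ by $O(\varepsilon^2)$ as well.

Suppose now that $D=o(\varepsilon)$ along a sequence $\varepsilon\to0$. Along a subsequence, the optimal permutation is constant and is induced by a rotational symmetry $R_0$ of the polygon. The optimal rotations differ from $R_0$ by $O(\varepsilon)$, so we may assume that they equal $R_0+\varepsilon\Omega R_0+o(\varepsilon)$ for a fixed matrix $\Omega$. Comparing third coordinates gives, for some $l$ and some signs,

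$$b_j=\pm\, b_{4(\pm j+l)}+e_3\cdot\Omega v_j\qquad\text{for all }j.$$

The last term contains only the Fourier frequencies $\pm1$. On the left, the ratio of the Fourier coefficients at frequencies $5$ and $3$ is $1$. On the right, it is $\exp(\pm2\sqrt{-1})$ times a root of unity. These cannot be equal, since $\pi$ is irrational. Hence $D\gtrsim\varepsilon$ for small $\varepsilon$. ∎

*Proof of Theorem 5.2.* Identify $\mathbb R^4$ with $\mathbb R^2\otimes\mathbb R^2$, and let $\zeta_k=(\cos\frac{k\pi}4,\sin\frac{k\pi}4)$. Take the $32$ distinct points $\zeta_k\otimes\zeta_l$, with four different charges according to the parities of $k$ and $l$. Add $e_5,\dots,e_N$, each with a new charge, and let $T_0$ be their span.

Let $H$ consist of the maps $A\otimes B$, where $A$ and $B$ are symmetries of the square $\{\zeta_0,\zeta_2,\zeta_4,\zeta_6\}$, extended by the identity on $T_0$. These maps preserve the charged cloud. They have determinant $(\det A)^2(\det B)^2=1$.

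We first show that every $Q\in\mathrm O(N)$ preserving the charged cloud lies in $H$. Such a map fixes $T_0$ pointwise. After composing with an element of $H$, we may assume that it fixes $\zeta_0\otimes\zeta_0$. The points of parity (even, odd) that are not orthogonal to this point span $\zeta_0\otimes\mathbb R^2$. So $Q$ fixes $\zeta_0\otimes\zeta_2$ up to sign, and similarly $\zeta_2\otimes\zeta_0$. Composing with $\operatorname{diag}(1,-1)$ in either factor, as needed, makes both signs positive.

Now $Q=\operatorname{diag}(1,1,1,\pm1)$ on $\mathbb R^4$. The negative sign would send $\zeta_1\otimes\zeta_1$ to a tensor of rank two, which is not in the cloud. Hence $Q$ is the identity. The cloud thus has no improper symmetry, and it is not $\mathrm{SO}(N)$-congruent to its mirror image.

Next, the reflections of the two factors in the lines $\mathbb R\zeta_k$ and $\mathbb R\zeta_l$ belong to $H$. Their common fixed space is $\mathbb R(\zeta_k\otimes\zeta_l)+T_0$. The added points are fixed by all of $H$, whose fixed space is $T_0$. By equivariance, every vector feature of any node $i$, at any depth, lies in $\mathbb Rx_i+T_0$.

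The vector features of two nodes therefore lie in a subspace $T$ of codimension at least two. A vector message between them is fixed by all rotations of $T^\perp$, so it too lies in $T$. Let $P$ be a reflection of $\mathbb R^N$. On $T$, the map $P$ agrees with a proper rotation. Applying $P$ to the features of the two nodes thus leaves their scalar messages unchanged and applies $P$ to their vector messages. The same reasoning applies to node updates.

By induction over the layers, the reflected cloud has the same scalar features as the original, and hence the same output. ∎
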